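\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\mathrm{out}}

\title{Sample-Efficient Estimation of the Spectral Gap\\ from a Simulator Requires Almost Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many simulated transitions are needed to estimate the spectral gap of a reversible Markov chain on $d$ states with $S$ bits of memory. The simulator may be called at any state, adaptively and repeatedly. We prove that a fixed constant accuracy requires $d\,(d/S)^{1/100}$ calls, even for lazy chains with relaxation time at most $3$ and stationary probabilities at least $1/(3d)$. Conversely, $d\,(d/S)^{O(1)}$ calls suffice, up to logarithmic factors. The optimal sample size $d^{1+o(1)}$ is therefore attainable if and only if the memory is at least $d^{1-o(1)}$. The lower bound applies to algorithms that have time to inspect every transition polynomially many times, in an order of their choice. No bound of this strength is known for explicit decision problems with noiseless input, and our proof relies on the noise of the simulator.
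\end{abstract}

\section{Introduction and related work}

\subsection{Introduction and contribution}

Let $P$ be the transition matrix of a lazy, reversible and irreducible Markov chain on $d$ states, and let $\lambda_2$ be its second largest eigenvalue. The spectral gap $1-\lambda_2$ governs the length of Markov Chain Monte Carlo runs. We wish to estimate it using only a simulator which, given a state $x$, returns a sample from $P(x,\cdot)$.

Two kinds of estimators are known. The plug-in estimator of Hsu et al.\ \cite{Hsu} needs a nearly linear number of samples on well-conditioned chains, but it stores what it observes. The {\tt UCPI} algorithm of Combes and Touati \cite{CT} keeps only polylogarithmically many counters. Its guarantee, however, requires about $d^{(1+r)/(1-r)}$ samples, where $r=\ln\lambda_2/\ln\lambda_3$. Combes and Touati asked for the optimal trade-off between computation and statistical accuracy. In particular, their work leaves open whether one algorithm can have both advantages. We show that none can.

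\subsubsection{Our contribution}
(a) We prove that every algorithm with $S$ bits of memory needs
$$ n\ge d\,(d/S)^{1/100} $$
simulator calls to estimate $\lambda_2$ within an absolute constant $\epsilon_0$ (Theorem~\ref{th:main}). This is our main result. It is unconditional, and restricts neither the choice of calls nor the computation between them. (b) We complement it with a block version of power iteration, which reaches any fixed accuracy $\epsilon$ with $d\,(d/S)^{O(1/\epsilon)}$ calls, up to logarithmic factors. So with $d^{1-\alpha}$ bits the sample complexity is $d^{1+\Theta(\alpha)}$. (c) We extend the lower bound to slowly mixing chains and to upper confidence bounds.

\subsection{Lower bounds against a simulator}

Most memory lower bounds in statistics use the fact that a forgotten sample cannot be requested again. A simulator removes this restriction. For instance, one abnormally sticky state is found with logarithmic memory by examining the states one at a time.

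Our chains are described by $O(d)$ weighted edges, and each edge can be probed at will. An algorithm with $d^{1.001}$ calls can thus go over its whole input polynomially many times. It resembles a general branching program, for which polynomially superlinear lower bounds are a long-standing open problem. There is one difference: the weights are real numbers observed through coin flips. We show that, because of this noise, the memory state can depend strongly on only a small fraction of the edges. This reduces the problem to one of local exploration, which we then make expensive.

\subsection{Related work}

\subsubsection{Estimation of mixing properties}
For chains with a constant gap and stationary probabilities $\Omega(1/d)$, the estimator of \cite{Hsu} has accuracy $\epsilon$ after $\tilde O(d/\epsilon^2)$ steps, where $\tilde O$ hides logarithms. Non-reversible chains are treated in \cite{WK}, and tests of mixing that use a simulator go back to \cite{Batu}. These works do not prove lower bounds on memory. Besides {\tt UCPI}, the algorithm of \cite{DST} approximates eigenvalues of symmetric stochastic matrices to constant accuracy in logarithmic space and polynomial time.

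\subsubsection{Memory and samples}
Trade-offs for independent samples are known for learning \cite{Raz}, correlation detection \cite{DS}, distribution testing \cite{DGKR} and random queries to a fixed input \cite{RZ,GSV}. In those models the algorithm does not choose what it observes. Adaptive oracles are handled in convex optimization \cite{MSSV}, where the oracle is built so that parts of the input are hard to retrieve.

\subsubsection{Branching programs}
For explicit decision problems with noiseless adaptive access, known time bounds in small space exceed the input length by at most polylogarithmic factors; see \cite{BSSV}, and \cite{GSV} for a recent account. Our result does not settle that problem. Rounding all the noisy weights consistently is expensive, a phenomenon studied in \cite{ILPS}.

\subsubsection{Borrowed ideas}
Cutting a computation into segments comes from \cite{BC}. Fact~\ref{fact:sens} is a relative of the Fisher information bounds of \cite{BHO}. Lower bounds by showing that an exploration finds no cycle go back to \cite{GR}, and tree-like decoys are used to slow an exploration in \cite{GHV}. Localized eigenvectors in graphs of large girth are constructed in \cite{AGS}. We plant a graph of Lubotzky, Phillips and Sarnak \cite{LPS}, whose cycles we count as in \cite[Section 4.4]{DSV}. Our upper bound adapts the noisy power method \cite{HP}.

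Section~\ref{sec:model} defines the model, Section~\ref{sec:hard} builds the hard chains and Section~\ref{sec:analysis} gives the bounds. Section~\ref{sec:ext} contains extensions and Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

\section{Model}\label{sec:model}

\subsection{Definitions}

Let $\mathcal C_d$ be the set of irreducible reversible chains on $d$ states whose stationary distribution $\pi$ and transition matrix $P$ satisfy
$$ P(x,x)\ge\frac12,\qquad \pi(x)\ge\frac1{3d}\quad\text{for all }x,\qquad \lambda_2\le\frac23. $$
All eigenvalues are nonnegative, so $1-\lambda_2$ is also the absolute spectral gap. These chains mix quickly and have no rare states.

\subsection{Computational model}

We use the Random Transition Function model of \cite{CT}. A call ${\tt NextState}(x)$ returns a sample from $P(x,\cdot)$, drawn with fresh randomness.

An algorithm with $S$ bits and $n$ calls has memory states $M_0,\dots,M_n\in\{0,1\}^S$, with $M_0$ fixed. It also has a read-only random string $\xi$ of any length. The argument of call $t$ is any function of $(t,M_{t-1},\xi)$. The state $M_t$ is any function of these and of the answer. The output $\hat\lambda$ is any function of $(M_n,\xi)$. In particular, uniform starting states and random hash functions are free.

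We denote by $n^\star(d,S,\epsilon)$ the least $n$ for which some such algorithm satisfies
$$ \PP(|\hat\lambda-\lambda_2|\le\epsilon)\ge 2/3\qquad\text{for every }P\in\mathcal C_d. $$

\section{The hard chains}\label{sec:hard}

Fix a prime $p\equiv1\pmod 4$, large enough as specified in Appendix~\ref{app:gap}. Let $\Delta$ be the least even integer with $\Delta\ge p^{1.9}+2$. Both are absolute constants, and $(p+1)/(\Delta-1)\le1/2$. The letter $C$ denotes constants that depend only on $p$. We put $N=d-1$.

\subsection{Networks and probes}

Take $N$ vertices with $\Delta$ \emph{ports} each. A \emph{network} $y$ is a perfect matching of the ports, with a weight $w_e\in[0,1/2]$ on each matched pair $e$. The pairs are called edges, and $y(a)$ is the port matched to $a$. A \emph{probe} of $a$ returns $y(a)$ with probability equal to the weight of its edge, and otherwise reports a failure.

Let $A_y(u,v)$ be the sum of the weights over the ports of $u$ that are matched to a port of $v$. Add one more state, the \emph{hub}. Let $K_y$ be the random walk with conductance $A_y(u,v)$ between vertices $u,v$, and conductance $\Delta$ between the hub and each vertex. Our chain is
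$$ P_y=(I+K_y)/2. $$

A transition of $K_y$ from a vertex can be simulated as follows. With probability $1/2$, go to the hub. Otherwise probe a uniform port, move along its edge on success, and start again on failure. From the hub, go to a uniform vertex. Hence a call to {\tt NextState} costs at most one probe in expectation.

Under the \emph{reference law} $\nu$, the matching is uniform and the weights are independent copies of
\begin{equation}\label{eq:weight}
w=\tfrac12\max(U,0)^2,\qquad U\text{ uniform on }[-1,1].
\end{equation}
Thus $w=0$ with probability $1/2$, its density on $(0,1/2)$ is $(8t)^{-1/2}$, and $\EE w=1/12$.

\subsection{Planting an eigenvalue}

Let $q\equiv1\pmod4$ be a large prime modulo which $p$ is not a square. Let $G$ be the graph $X^{p,q}$ of \cite{LPS}. It is simple, bipartite and $(p+1)$-regular, with $q(q^2-1)$ vertices.

For each edge of $G$, with half-edges $a$ and $b$, add two \emph{auxiliary} vertices carrying one half-edge each, $a'$ and $b'$. These four half-edges form a \emph{switch}. When the switch is \emph{on}, they are paired as $ab$ and $a'b'$. When it is \emph{off}, they are paired as $aa'$ and $bb'$. For a set $F$ of switches, let $H_F$ be the graph in which exactly the switches of $F$ are on. All these graphs have the same
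$$ L=(p+2)\,q(q^2-1) $$
vertices. With all switches off we get a disjoint union of stars. With all switches on we get $G$ together with isolated edges.

A \emph{placement} $\phi$ sends these $L$ vertices injectively into the $N$ vertices, and sends the half-edges of each vertex to distinct ports of its image. Those ports are \emph{marked}. Draw $\phi$ uniformly and match the unmarked ports uniformly. Give independent weights with law \eqref{eq:weight} to the resulting edges, and to the four possible edges of each switch. For every $F$, this defines a network $y_F$ that contains $\phi(H_F)$. We compare
$$ z=y_{\emptyset}\qquad\text{and}\qquad z'=y_{\text{all switches}}. $$

\begin{proposition}\label{prop:gap}
Every network $y$ satisfies $P_y\in\mathcal C_d$. There is a constant $c_0>0$ such that, when $q$ and $N/L^2$ are large enough, with probability at least $c_0$,
$$ \lambda_2(P_{z'})-\lambda_2(P_z)\ge\frac{p}{160\Delta}. $$
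\end{proposition}

\subsection{Rationale}

The following explanation is informal. The planted graph creates an eigenvalue of $K_{z'}$ of order $p/\Delta$. This stands out from the level $\Delta^{-1/2}$ of a random network because $\Delta$ is much smaller than $p^2$.

Locally, planted edges look like all other edges until a cycle is found. At each step an exploration stays inside $G$ with probability only about $p^{-0.9}$, and the cycles of $G$ are unusually long. Finding one takes about $q^{13/4}$ probes, which is \emph{more than the size} $q^3$ of $G$. Trying starting points one after another therefore costs $(N/q^3)\,q^{13/4}=Nq^{1/4}$ probes.

To do better, an algorithm must combine separate visits to $G$. These visits are far apart in time, so it must remember something about the earlier ones without knowing that they matter. A small memory that is fed noisy observations cannot do this.

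\section{Analysis}\label{sec:analysis}

\subsection{A generic analysis}

We first bound the advantage of an algorithm that probes the network directly. Such algorithms are defined as in Section~\ref{sec:model}, with probes in place of calls. Let $\out(y)$ be the law of the final memory state when the network is $y$.

\begin{theorem}\label{th:generic}
Assume $L^2\le N$. Consider a deterministic algorithm with $n$ probes and $S$ bits, where $1\le S\le n$. For every integer $1\le\ell\le\min(n,N)$,
$$ \EE\,\|\out(z')-\out(z)\|_1\le C\,\frac nN\left(q^{-1/4}+\frac{\ell L^2}{N}+\frac{L\sqrt{nS}}{\ell}\right). $$
\end{theorem}

The proof, in Appendix~\ref{app:generic}, cuts the run into segments of $\ell$ probes. The first term accounts for finding a cycle of $G$. The second accounts for two separate visits within one segment. The third accounts for the information carried between segments.

\subsection{Setting the parameters}

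\begin{theorem}\label{th:main}
There are absolute constants $\epsilon_0>0$ and $C_0$ such that, for $\log_2d\le S\le d/C_0$,
$$ n^\star(d,S,\epsilon_0)\ge d\,(d/S)^{1/100}. $$
\end{theorem}

\begin{proof}
Let $\epsilon_0=p/(400\Delta)$ and $D=d/S$. By quadratic reciprocity, the conditions on $q$ hold for all primes in a suitable reduced residue class modulo $4p$. For large $D$, the prime number theorem in arithmetic progressions gives such a prime in $[D^{1/20},2D^{1/20}]$. Then $L^2\le Cd^{0.3}$, so Proposition~\ref{prop:gap} applies.

Suppose that an algorithm has accuracy $\epsilon_0$ with at most $dD^{1/100}$ calls. Simulate its calls by probes, and stop after $n=\lceil20dD^{1/100}\rceil$ probes. By Markov's inequality, it still succeeds with probability more than $0.6$ on every network. The simulation adds counters of $O(\ln d)$ bits, so it uses $S'\le CS$ bits.

On the event of Proposition~\ref{prop:gap}, no output is correct for both $z$ and $z'$. The two output laws are then at $\ell_1$ distance at least $0.4$, so their expected distance is at least $0.4c_0$.

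Now fix $\xi$ and apply Theorem~\ref{th:generic} with $\ell=\lfloor Nq^{-13/2}\rfloor$. We have $n\le CNq^{1/5}$, $S'\le CNq^{-20}$ and $L\le Cq^3$. The expected distance is at most
$$ Cq^{1/5}\big(q^{-1/4}+q^{-1/2}+q^{-2/5}\big)\le Cq^{-1/20}. $$
By convexity this bound survives averaging over $\xi$. For large $D$ we have a contradiction.
\end{proof}

\subsection{An algorithm for every memory size}

A polynomial dependence on $d/S$ is also sufficient. Given $\epsilon\in(0,1]$ and an integer $1\le B\le d$, put
$$ k=\lceil2\ln(8B)/\epsilon\rceil,\qquad J=\lceil\log_2(80d)\rceil,\qquad R=800\,JB^2\,16^k. $$
The algorithm {\tt BPI} (Block Power Iteration) partitions the states into $B$ blocks of size at most $\lceil d/B\rceil$. It treats the blocks $U$ one after another, as follows.
\begin{enumerate}
\item Draw $f_0(x)$, $x\in U$, independently and uniformly from $\{0,0.1,\dots,0.9\}$. All functions vanish outside $U$.
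\item For $j=1,\dots,J$ and each $x\in U$, let $f_j(x)$ be the average of $f_{j-1}(X_k)-f_{j-1}(X_{2k})$ over $R$ fresh paths started at $x$.
\end{enumerate}
Let $Y$ be the largest value of $\|f_J\|_\infty$ over the blocks. The output is $\hat\lambda=(4BY^{1/J})^{1/k}$.

\begin{proposition}\label{prop:bpi}
For $d\ge3$ and $P\in\mathcal C_d$, the output of {\tt BPI} satisfies $\lambda_2\le\hat\lambda\le\lambda_2+\epsilon$ with probability at least $2/3$. It uses $O(d(\ln d)^2(8B)^{9/\epsilon})$ calls and $O(\epsilon^{-1}(d/B)(\ln d)^2)$ bits.
\end{proposition}

\subsection{Computational complexity}

Fix $\epsilon\le\epsilon_0$ and $\alpha\in(0,1)$. Theorem~\ref{th:main} and Proposition~\ref{prop:bpi} give
$$ d^{\,1+\alpha/100}\le n^\star(d,\lfloor d^{1-\alpha}\rfloor,\epsilon)\le d^{\,1+9\alpha/\epsilon+o(1)}\qquad\text{as }d\to\infty. $$
They also show that $d^{1+o(1)}$ calls suffice if and only if $S\ge d^{1-o(1)}$. With polylogarithmic memory, at least $d^{1.01-o(1)}$ calls are needed. Some polynomial overhead in the sample size of {\tt UCPI} is thus unavoidable for every algorithm with its memory.

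\section{Extensions}\label{sec:ext}

\subsection{Slowly mixing chains}

The cost of limited memory multiplies the cost of slow mixing. For $\eta\in(0,1]$ and $P\in\mathcal C_d$, the chain $(1-\eta)I+\eta P$ has relaxation time of order $1/\eta$.

\begin{proposition}
Let $\log_2(d/\eta)\le S\le d/C_0$. With $S$ bits, estimating the spectral gap of all these chains to relative error $\epsilon_0$, with probability $2/3$, requires $\eta^{-1}d\,(d/S)^{1/100}$ calls.
\end{proposition}

\begin{proof}
Dividing the estimate by $\eta$ gives the gap of $P$ within $\epsilon_0$. For $P=P_y$, a call costs at most $\eta$ probes in expectation, and the counters still take $O(S)$ bits. The proof of Theorem~\ref{th:main} then applies.
\end{proof}

\subsection{Upper confidence bounds}

Suppose that an algorithm guarantees $\hat\lambda\ge\lambda_2$ with probability $5/6$ on $\mathcal C_d$, and uses fewer calls than Theorem~\ref{th:main} requires. Then on some chain $\hat\lambda>\lambda_2+\epsilon_0$ with probability more than $1/6$. With $d^{1-\Omega(1)}$ bits and $d^{1+o(1)}$ calls, the worst-case slack of a valid confidence bound does not tend to zero.

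\section{Conclusion}\label{sec:conc}

Estimating a spectral gap from a nearly linear number of simulated transitions requires nearly linear memory, however the simulator is used. At a fixed small accuracy, the overhead is polynomial in $d/S$. We have not determined the degree of this polynomial, and our constant $\epsilon_0$ is very small. Two further questions remain. Can the relaxation time be approximated within a \emph{large} constant factor with polylogarithmic memory and a nearly optimal number of calls? What happens if the algorithm controls the random seed of the simulator, so that it can replay transitions exactly?

\appendix

\section{Preliminary technical lemmas}

In this appendix and the next, $\|\cdot\|$ is the $\ell_1$ norm and $\partial_e$ is the derivative with respect to the weight $w_e$.

\begin{fact}\label{fact:cycles}
Let $c_j$ be the number of closed non-backtracking walks of length $j\ge1$ from a given vertex of $G$. Then $c_j(\Delta-2)^{-j}\le Cq^{-13/2}$.
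\end{fact}

\begin{proof}
We use the quaternion description of $G$ \cite[Section 3]{LPS}. It maps these walks injectively to integer solutions of
$$ x_0^2+4q^2(x_1^2+x_2^2+x_3^2)=p^j,\qquad (x_1,x_2,x_3)\ne0. $$
As $G$ is bipartite, we may assume that $j$ is even. Then $q^2$ divides $(p^{j/2}-x_0)(p^{j/2}+x_0)$, and $q$ cannot divide both factors. So one factor is a multiple of $q^2$ in $(0,2p^{j/2})$. This forces $p^j\ge q^4/4$, and leaves at most $4p^{j/2}/q^2$ values of $x_0$.

By the divisor bound for sums of two squares, an integer $m\ge1$ has $O(m^{1/2+1/40})$ representations as a sum of three squares. Here $m\le p^j/q^2$, so $c_j\le Cp^{41j/40}q^{-3}$. Since $\Delta-2\ge p^{1.9}$, we get $c_j(\Delta-2)^{-j}\le Cq^{-3}p^{-7j/8}\le Cq^{-13/2}$.
\end{proof}

The next fact is where the noise enters.

\begin{fact}\label{fact:sens}
Fix a network and a deterministic procedure with at most $n$ probes and an output of $S$ bits. Let $V_r$ be the law of the output given the first $r$ answers, and let $e_r$ be the edge of probe $r$. Let $V_r^1$ and $V_r^0$ be the values of $V_r$ after a success and a failure of that probe, and put $D_r=\|V_r^1-V_r^0\|$. Define
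$$ Z_e=\sqrt{w_e}\sum_r\one\{e_r=e\}D_r. $$
Then, for all $s$ and $e$,
$$ \sqrt{w_e}\,\|\partial_eV_s\|\le\EE[Z_e\mid\text{first $s$ answers}],\qquad \EE\sum_eZ_e\le2\sqrt{nS}. $$
\end{fact}

\begin{proof}
With $w=w_{e_r}$, we have $V_{r-1}=wV_r^1+(1-w)V_r^0$. Differentiating this identity and iterating gives the first claim.

By Pinsker's inequality, the mutual information between answer $r$ and the output, given the earlier answers, is at least $\frac12w(1-w)D_r^2\ge wD_r^2/4$. By the chain rule, the expectations of these terms sum to at most $S\ln2$. The Cauchy--Schwarz inequality gives the second claim.
\end{proof}

\begin{fact}\label{fact:weight}
If $w$ has law \eqref{eq:weight} and $g$ is a vector-valued polynomial, then
$$ \EE\|g(w)-g(0)\|\le3\,\EE\big[\sqrt w\,\|g'(w)\|\big]. $$
\end{fact}

\begin{proof}
The left side is at most $\int_0^{1/2}\|g'(t)\|\,dt=\sqrt8\,\EE[\sqrt w\|g'(w)\|]$.
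\end{proof}

Finally, we quote three published results.

\begin{fact}\label{fact:cited}
Fix an even $\Delta\ge4$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] A uniform matching of the ports gives a simple graph with probability tending to $e^{-(\Delta^2-1)/4}$. Given this event, the graph is a uniform $\Delta$-regular graph \cite{Bol}.
\item[(b)] With probability tending to $1$, all adjacency eigenvalues of a uniform $\Delta$-regular graph, except the largest, have absolute value at most $3\sqrt\Delta$ \cite{Fri}.
\item[(c)] Let $M$ be a symmetric matrix with zero diagonal and rows of $\ell_1$ norm at most $\Delta$, and let $0<\alpha\le\Delta$. Suppose that $|\one_X^\top M\one_Y|\le\alpha\sqrt{|X||Y|}$ for all disjoint $X,Y$. Then the spectral radius of $M$ is $O(\alpha(1+\ln(\Delta/\alpha)))$, with an absolute constant \cite[Lemma 3.3]{BL}.
\end{enumerate}
\end{fact}

\section{Proof of Theorem~\ref{th:generic}}\label{app:generic}

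\subsection{Segments and contacts}

Cut the probes into at most $2n/\ell$ segments of length at most $\ell$. Fix a segment and a memory state $\mu$. For notation we take the segment to have length $\ell$.

Let $\kappa_\mu(y)$ be the probability that the algorithm, run on $y$ from the beginning, enters the segment in state $\mu$. Start the segment in state $\mu$, and let $h_s$ record its first $s$ probes and answers. Let $V_s(y)$ be the law of the state at the end of the segment when, after $h_s$, the remaining probes are answered by $y$. This is defined whether or not $y$ could have produced $h_s$. Both $\kappa_\mu$ and $V_s$ are polynomials in the weights.

Replacing $z$ by $z'$ one segment at a time, from the last to the first, gives
\begin{equation}\label{eq:hybrid}
\|\out(z')-\out(z)\|\le\sum_{\text{segments}}\ \sum_\mu\kappa_\mu(z)\,\|V_0(z')-V_0(z)\|.
\end{equation}

We use two experiments. In both, the segment starts in the fixed state $\mu$, whatever the network. Under $\EE^\mu$, we draw $\phi$ and the networks $y_F$, and run the segment on $z'$. Under $\EE_0^\mu$, we draw $y$ from $\nu$ and run the segment on $y$. Since $\sum_\mu\kappa_\mu(y)=1$, the formula
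$$ \EE_\nu[\,\cdot\,]=\sum_\mu\EE_0^\mu[\kappa_\mu(y)\,\cdot\,] $$
defines an expectation under a probability measure.

The following terms refer to the current segment only. An edge is \emph{touched} once one of its ports has been probed, successfully or not. Until then it is \emph{new}. A vertex is \emph{seen} if it is an endpoint of a touched edge. Suppose that a probe at a vertex $v$ touches a new edge with other endpoint $u$. If $u=v$ or $u$ was already seen, the probe is \emph{surplus}. Otherwise we declare $u$ a child of $v$. This defines the \emph{exploration forest}, which has at most $2\ell$ vertices.

In the run on $z'$, a \emph{contact} is a probe that touches a new edge at a marked port. The endpoints of the edges of earlier contacts are \emph{reached}. A contact is \emph{good} if it is not surplus, and is either the first contact or made from a reached vertex. Otherwise it is \emph{bad}.

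Let $F_s$ be the set of switches met by the first $s$ probes. Let $\mathcal E_s$ be the event that all contacts among these probes are good. On $\mathcal E_s$, the contact edges form a subtree of the exploration forest, hanging from the vertex of the first contact. This subtree is the image of a subtree of $G$, or of one edge between auxiliary vertices. Hence $H_{F_s}$ is a forest. Also, $y_{F_s}$ agrees with $z'$ on every touched edge.

If $F_s\ne\emptyset$, we call the component of $H_{F_s}$ containing the reached vertices \emph{active}. Its other vertices are auxiliary leaves, attached to reached vertices by switches that are off. All other components are \emph{idle}. If $F_s=\emptyset$, every component is idle.

\subsection{Comparison with the reference law}

We show that, on $\mathcal E_s$, the network $y_{F_s}$ can be treated as a sample from $\nu$ in which the placement is chosen after the run.

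Suppose that $H_F$ is a forest, and let $y$ be a network. To \emph{grow} a component in $y$, choose a root in it. Send the root to a uniform vertex, and its half-edges to distinct uniform ports of that vertex. Whenever a half-edge has been sent to a port $a$ and its mate is not yet placed, send the mate to $y(a)$. Then send the other half-edges of the mate's vertex to distinct uniform ports among the $\Delta-1$ remaining ones there. The result need not be injective. Each half-edge lands on a uniform port, since both moves preserve the uniform law on ports.

Let $k$ be the number of edges of $H_F$, which does not depend on $F$, and write $(x)_j=x(x-1)\cdots(x-j+1)$. The forest has $L-k$ components. If they are grown independently, each placement $\phi$ with $\phi(H_F)\subset y$ is produced with probability
$$ \theta=N^{-(L-k)}\Delta^k\prod_x\frac1{(\Delta)_{\deg x}}, $$
whatever the choice of roots.

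In the planted construction, a given $\phi$ has probability $(N)_L^{-1}\prod_x(\Delta)_{\deg x}^{-1}$. Given $\phi$, the network $y_F$ has law $\nu$ conditioned on containing $k$ prescribed pairs. That event has probability at least $(\Delta N)^{-k}$. So, for each fixed $F$,
\begin{equation}\label{eq:density}
\PP(\phi,\ y_F\in dy)\le\rho\,\theta\,\one\{\phi(H_F)\subset y\}\,\nu(dy),\qquad \rho=\frac{N^L}{(N)_L}\le\frac1{1-L^2/(2N)}\le2.
\end{equation}
Taking $F=\emptyset$ and summing over $\phi$ shows that the law of $z$ is at most $\rho\nu$.

Given $(y,h_s)$ and a seen vertex $v_0$, define the \emph{labelling from $v_0$} as follows.
\begin{enumerate}
\item Label $v_0$ by a uniform one of the $L$ vertices of $H_\emptyset$. Put the half-edges of that vertex on distinct uniform ports of $v_0$.
\item Go through the probes in order. Suppose that a probe touches a new edge from a labelled vertex, at a port that carries a half-edge. Let $x$ be the vertex to which this half-edge leads when its switch is on. Abort if the probe is surplus or the label $x$ is already in use. Otherwise turn the switch on, label the child by $x$, and place the half-edges of $x$ as in the growth procedure.
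\item Discard the outcome if it aborted or turned no switch on. Otherwise let $F$ be the set of switches turned on. Finish growing the active component of $H_F$, and grow the idle components independently.
\end{enumerate}
Let $\omega^{v_0}$ be the resulting sub-probability law of $(\phi,F)$. Let $\omega^\emptyset$ be the law obtained by taking $F=\emptyset$ and growing all components independently. Put
$$ \omega_{y,h_s}=\omega^\emptyset+\frac LN\sum_{v_0\text{ seen}}\omega^{v_0}. $$

\begin{fact}\label{fact:dom}
For every nonnegative function $g$,
$$ \EE^\mu\big[\one_{\mathcal E_s}\,g(y_{F_s},h_s,\phi,F_s)\big]\le2\,\EE_0^\mu\int g(y,h_s,\phi,F)\,d\omega_{y,h_s}(\phi,F). $$
The integral is over the pairs $(\phi,F)$ that can occur on $\mathcal E_s$ together with $(y,h_s)$.
\end{fact}

\begin{proof}
Fix such a pair. The probability of $h_s$ is the same under $z'$ and under $y_F=y$, as these networks agree on the touched edges. By \eqref{eq:density}, it suffices to show that $\omega_{y,h_s}$ gives the pair mass $\theta$. This is clear if $F=\emptyset$.

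Otherwise let $v_0$ be the vertex of the first contact. If the random choices of the labelling from $v_0$ agree with $\phi$, it follows exactly the good contacts and returns $(\phi,F)$. These choices are those of the growth procedure, except that the root is chosen with probability $1/L$ rather than $1/N$. The factor $L/N$ restores the mass $\theta$.
\end{proof}

In this correspondence the labelled vertices are the reached ones. Below, ``mass'' refers to $\omega_{y,h_s}$, with $(y,h_s)$ fixed. It has three properties.
\begin{enumerate}
\item[(P1)] A given vertex is labelled with mass at most $2L/N$. Indeed, each step down the forest uses a port carrying a half-edge with probability at most $1/2$. So the labelling from an ancestor at distance $i$ arrives with probability at most $2^{-i}$.
\item[(P2)] The event $F\ne\emptyset$ has mass at most $2\ell L/N$.
\item[(P3)] Given the labelling, the idle components are independent, and each of their half-edges lies on a uniform port. There are at most $\Delta L$ half-edges, so a given port carries an idle one with probability at most $L/N$.
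\end{enumerate}

Consider a contact at time $s$, on $\mathcal E_{s-1}$. Let $a$ be its port, at the vertex $v$. Let $b$ be the mate of $a$ when the switch is on, at the vertex $u$. Call the contact \emph{regular} if $F_{s-1}=\emptyset$ or $v$ is reached. Its switch is then off in $y_{F_{s-1}}$. If moreover $u$ is not reached, then $b$ belongs to an idle component that does not contain $a$. By (P1) and (P3), for every port $b_0$,
\begin{equation}\label{eq:regular}
\omega_{y,h_{s-1}}(\text{regular contact},\ u\text{ not labelled},\ b=b_0)\le\frac{3L}{N}\cdot\frac1{\Delta N}.
\end{equation}

\subsection{Telescoping}

Put $\Psi_s(y)=\kappa_\mu(y)V_s(y)$. Define $\mathrm{err}_s=0$ unless $\mathcal E_{s-1}$ holds and probe $s$ is a contact. In that case put
$$ \mathrm{err}_s=\begin{cases}\|\Psi_{s-1}(y_{F_s})-\Psi_{s-1}(y_{F_{s-1}})\|&\text{for a good contact},\\ \kappa_\mu(y_{F_{s-1}})&\text{for a bad contact}.\end{cases} $$
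We claim that
\begin{equation}\label{eq:telescope}
\EE\big[\kappa_\mu(z)\|V_0(z')-V_0(z)\|\big]\le2\,\EE^\mu\sum_s\mathrm{err}_s.
\end{equation}

To see this, condition on $\phi$ and on all the networks $y_F$. Let $X_s=\one_{\mathcal E_s}\Psi_s(y_{F_s})$, so that $X_0=\kappa_\mu(z)V_0(z)$. The history $h_{s-1}$ determines probe $s$, and hence $F_s$ and $\mathcal E_s$. That probe is answered in the same way by $z'$ and by $y_{F_s}$. Therefore
$$ \EE[X_s\mid h_{s-1}]=\one_{\mathcal E_s}\Psi_{s-1}(y_{F_s}), $$
which is at distance $\mathrm{err}_s$ from $X_{s-1}$. It follows that $\|\EE X_\ell-X_0\|\le\EE\sum_s\mathrm{err}_s$.

The total mass $\one_{\mathcal E_s}\kappa_\mu(y_{F_s})$ of $X_s$ also changes by at most $\mathrm{err}_s$ at step $s$. Moreover, $X_\ell$ is a multiple of the point mass $\delta_M$ at the final state $M$ of the segment. Hence $\|X_\ell-\kappa_\mu(z)\delta_M\|\le\sum_s\mathrm{err}_s$. Since $\EE\delta_M=V_0(z')$, this proves \eqref{eq:telescope}.

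\subsection{Bad contacts}

By Fact~\ref{fact:dom}, the bad contacts contribute to $\sum_\mu\EE^\mu\sum_s\mathrm{err}_s$ at most
$$ 2\,\EE_\nu\sum_s\omega_{y,h_{s-1}}(\text{probe $s$ is a bad contact}). $$
With $a,b,u,v$ as above, a bad contact is of one of four kinds.

\emph{(1) $F\ne\emptyset$ and $a$ belongs to an idle component.} By (P2) and (P3), the mass is at most $2\ell L^2/N^2$ for each $s$.

\emph{(2) $a$ belongs to an unlabelled leaf of the active component.} Then the edge of $a$ in $y$ is new, and $y(a)$ lies at a labelled vertex. So probe $s$ is surplus in the run on $y$. By (P1), the total mass is at most $2L\Sigma/N$, where $\Sigma$ counts the surplus probes of that run.

Under $\EE_0^\mu$, given the touched edges and the answers, the partner of a new port is uniform among at least $\Delta N/2$ ports. Each probe is therefore surplus with conditional probability at most $4\ell/N$. This gives $\EE_0^\mu e^\Sigma\le e^{8\ell^2/N}$. By Jensen's inequality and $\kappa_\mu\le1$,
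$$ \EE_\nu\Sigma\le\ln\sum_\mu\EE_0^\mu e^\Sigma\le S+8\ell^2/N. $$

\emph{(3) The contact is regular and $u$ is not labelled, but $u$ is seen or equals $v$.} There are at most $2\ell\Delta$ possible ports $b$. By \eqref{eq:regular}, the mass is at most $6\ell L/N^2$ for each $s$.

\emph{(4) Both $u$ and $v$ are labelled.} The contact then closes a cycle of $G$. Fix $(y,h_\ell)$ and run each labelling along the whole segment. A contact of this kind makes the labelling abort at time $s$ on a repeated label. For a given $v_0$, these events are therefore disjoint for different $s$, and we bound the mass of their union.

Let $\Lambda=q^{13/4}$. Delete at most $2\ell/\Lambda$ vertices from the exploration forest so that every remaining piece has at most $\Lambda$ vertices. To do so, repeatedly delete a lowest vertex whose remaining subtree has more than $\Lambda$ vertices. By the argument for (P1), the mass of labellings that ever label a deleted vertex is at most $(2\ell/\Lambda)(2L/N)$.

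In all other labellings, $u$ and $v$ lie in the same piece. This leaves at most $\ell\Lambda$ choices of the probe $s$ and the vertex $u$. Fix one. Let $j-1$ be the distance from $u$ to $v$ in the forest, and let $x$ be their lowest common ancestor. The vertex $x$ is labelled with mass at most $2L/N$.

The labels along the path from $u$ to $v$, followed by the half-edge at $a$, must trace a cycle of length $j$ through the label of $x$. There are at most $c_j$ such oriented cycles. Each prescribes the ports of $j$ half-edges: at most two at $x$, and at most one at each other vertex of the path. Given the label of $x$, this has probability at most $(\Delta-2)^{-j}$. By Fact~\ref{fact:cycles}, the total mass of kind (4) is at most
$$ \frac{2L}N\Big(\frac{2\ell}\Lambda+C\ell\Lambda q^{-13/2}\Big)\le C\,\frac\ell N\,q^{-1/4}. $$

Altogether, the bad contacts contribute at most
\begin{equation}\label{eq:bad}
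C\Big(\frac\ell Nq^{-1/4}+\frac{\ell^2L^2}{N^2}+\frac{LS}N\Big).
\end{equation}

\subsection{Good contacts}

Let $a_s$ be the port of probe $s$. Write $y\setminus\{a,b\}$ for $y$ with the weights of the edges at $a$ and $b$ set to zero. If the edges of $y$ at $a_s$ and $b$ are distinct, and both new before probe $s$, put
$$ \Gamma_s(y,b)=\|\Psi_{s-1}(y)-\Psi_{s-1}(y\setminus\{a_s,b\})\|. $$
Otherwise put $\Gamma_s(y,b)=0$. Let $\bar\Gamma_s(y)$ be the average of $\Gamma_s(y,b)$ over all ports $b$.

A good contact turns on one switch, none of whose ports was probed earlier in the segment. Let $b$ and $c$ be the mates of $a_s$ when this switch is on and off, respectively. The networks $y_{F_{s-1}}\setminus\{a_s,b\}$ and $y_{F_s}\setminus\{a_s,c\}$ answer all probes in the same way, since all four ports of the switch always fail. Hence
$$ \mathrm{err}_s\le\Gamma_s(y_{F_{s-1}},b)+\Gamma_s(y_{F_s},c). $$
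To the first term we apply Fact~\ref{fact:dom} at time $s-1$, together with \eqref{eq:regular}. To the second we apply Fact~\ref{fact:dom} at time $s$. At that time the vertex of $a_s$ is labelled and $c$ belongs to an idle component, so (P1) and (P3) apply. The good contacts thus contribute at most
\begin{equation}\label{eq:good}
\frac{10L}N\sum_\mu\EE_0^\mu\sum_s\bar\Gamma_s(y).
\end{equation}

Under $\EE_0^\mu$, condition on the matching and on $h_{s-1}$. The weights of the new edges are still independent with law \eqref{eq:weight}, and independent of the other weights. Set the two weights in $\Gamma_s$ to zero one after the other, and apply Fact~\ref{fact:weight} each time. In the second application the first weight equals zero. This event has probability $1/2$, so removing the condition costs a factor $2$. Write $e(b)$ for the edge at $b$, and $I_s(e)=\sqrt{w_e}\,\|\partial_e\Psi_{s-1}(y)\|$. We obtain
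$$ \EE_0^\mu\,\Gamma_s(y,b)\le6\,\EE_0^\mu\big[\one\{e(a_s)\text{ is new}\}\,I_s(e(a_s))+I_s(e(b))\big]. $$

Let $Z_e$ be the variables of Fact~\ref{fact:sens} for the segment started in state $\mu$, and put
$$ W_e=\sqrt{w_e}\,|\partial_e\kappa_\mu(y)|+\kappa_\mu(y)Z_e. $$
The product rule and Fact~\ref{fact:sens} give $I_s(e)\le\EE_0^\mu[W_e\mid y,h_{s-1}]$. An edge is probed while new at most once. Averaging over $b$ and summing over $s$ gives each edge the coefficient $2\ell/(\Delta N)\le1$. Therefore
$$ \EE_0^\mu\sum_s\bar\Gamma_s(y)\le12\,\EE_0^\mu\sum_eW_e. $$
Now apply Fact~\ref{fact:sens} to the segment, and also to the part of the algorithm before the segment, whose output law is $(\kappa_\mu(y))_\mu$. This yields
$$ \sum_\mu\EE_0^\mu\sum_eW_e\le4\sqrt{nS}. $$
So \eqref{eq:good} is at most $CL\sqrt{nS}/N$.

Add this to \eqref{eq:bad} and use $S\le\sqrt{nS}$. Insert the result into \eqref{eq:telescope} and \eqref{eq:hybrid}, and sum over the at most $2n/\ell$ segments. This proves the theorem. \qed

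\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Each vertex has weighted degree $\deg_y(u)=\sum_vA_y(u,v)\le\Delta/2$. The conductances, summed over all states, total at most $2.5\Delta N$. So $\pi(x)\ge1/(3d)$ for every state $x$. The chain $P_y$ is lazy and reversible, and the hub makes it irreducible.

Apply the Courant--Fischer theorem to the hyperplane of functions whose sum over the $N$ vertices is zero. The hub edges contribute nothing to the quadratic form there, so
\begin{equation}\label{eq:cf}
\lambda_2(K_y)\le\max\Big\{0,\ \max_{f\perp\one}\frac{f^\top A_yf}{\sum_u(\Delta+\deg_y(u))f(u)^2}\Big\}.
\end{equation}
As $f^\top A_yf\le\sum_u\deg_y(u)f(u)^2$, we get $\lambda_2(K_y)\le1/3$. Hence $P_y\in\mathcal C_d$.

\emph{The reference network.} Draw $y$ from $\nu$. By Fact~\ref{fact:cited}(a,b), with probability bounded away from zero its graph is simple, and its adjacency matrix $A$ has norm at most $3\sqrt\Delta$ on $\one^\perp$. Condition on such a graph, and put $M=A_y-A/12$.

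Take disjoint sets $X,Y$ and let $s=\sqrt{|X||Y|}$. The number $e(X,Y)$ of edges between them is at most $\Delta s^2/N+3\sqrt\Delta\,s$. If $s\le N/\sqrt\Delta$, then
$$ |\one_X^\top M\one_Y|\le e(X,Y)\le4\sqrt\Delta\,s. $$
Otherwise $e(X,Y)\le4\Delta s^2/N$, and Hoeffding's inequality gives
$$ \PP\big(|\one_X^\top M\one_Y|>4\sqrt\Delta\,s\big)\le2e^{-32N}. $$
A union bound over at most $4^N$ pairs lets us apply Fact~\ref{fact:cited}(c). With \eqref{eq:cf}, this gives $\lambda_2(K_y)\le C_1\ln\Delta/\sqrt\Delta$, where $C_1$ does not depend on $p$. Since $\sqrt\Delta$ is of order $p^{0.95}$, we can fix $p$ so that this is at most $p/(80\Delta)$.

By \eqref{eq:density}, the law of $z$ is within total variation $\rho-1$ of $\nu$, and $\rho\to1$ as $N/L^2\to\infty$. So $\lambda_2(K_z)\le p/(80\Delta)$ with probability bounded away from zero.

\emph{The planted network.} Let $T$ be the image of the vertex set of $G$. The planted edges have expected total weight $(p+1)|T|/24$. With probability tending to $1$ as $q\to\infty$, their total weight is at least half of this. The walk $K_{z'}$, started from $\pi$ conditioned on $T$, then stays in $T$ for one step with probability at least
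$$ \frac{(p+1)|T|/24}{1.5\,\Delta|T|}=\frac{p+1}{36\Delta}. $$
The test function $\one_T-\pi(T)$ gives $\lambda_2(K_{z'})\ge(p+1)/(36\Delta)-\pi(T)$. This is at least $p/(40\Delta)$, because $\pi(T)\le L/N$ tends to zero.

Both events hold together with probability at least some $c_0>0$. Passing to the lazy chains halves the difference of the eigenvalues. \qed

\section{Proof of Proposition~\ref{prop:bpi}}

Write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$ and for the associated operator norm. The operator $Q=P^k-P^{2k}$ is positive semidefinite. As $k\ge2$ and $\lambda_2\le2/3$, we have $\lambda_2^k/2\le\|Q\|_\pi\le\lambda_2^k$.

Let $Q_U$ be the principal submatrix on the block $U$, and let $\sigma=\max_U\|Q_U\|_\pi$. Some block carries a fraction at least $1/B$ of the squared norm of a top eigenvector of $Q$. Restricting that eigenvector to this block gives
\begin{equation}\label{eq:sigma}
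\lambda_2^k/(2B)\le\sigma\le\lambda_2^k.
\end{equation}
The trace of $P$ is at least $d/2$, so $\lambda_2\ge1/4$. Hence $R\sigma^2\ge200J$.

Each iteration multiplies by an independent random matrix $\hat Q$ with mean $Q_U$. By stationarity of $\pi$,
$$ \EE\|(\hat Q-Q_U)f\|_\pi^2\le4\|f\|_\pi^2/R. $$
Let $\Pi$ be the product of the $J$ matrices. Induction on the number of factors gives, for every fixed $f$,
\begin{equation}\label{eq:prod}
\EE\|\Pi f-Q_U^Jf\|_\pi^2\le\big((\sigma^2+4/R)^J-\sigma^{2J}\big)\|f\|_\pi^2\le\tfrac1{40}\sigma^{2J}\|f\|_\pi^2.
\end{equation}

Since $\|f_0\|_\pi\le1$ and $\pi\ge1/(3d)$, we get $\EE\|f_J\|_\infty^2\le6d\sigma^{2J}$ in each block. By Markov's inequality and a union bound, $Y\le10d\sigma^J$ with probability at least $0.94$.

For the other direction, take a block attaining $\sigma$ and a top eigenvector $g$ of $Q_U$ with $\|g\|_\pi=1$. By \eqref{eq:prod}, $\|\Pi g\|_\infty\ge\sigma^J/2$ with probability at least $0.9$. As $\sum_x|g(x)|\le2d$, some entry $\Pi(x,x')$ then has absolute value at least $\sigma^J/(4d)$. Given $\Pi$ and the other coordinates of $f_0$, at most one of the ten values of $f_0(x')$ makes $|f_J(x)|<\sigma^J/(80d)$.

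So with probability at least $0.74$, we have $\sigma^J/(80d)\le Y\le10d\sigma^J$, and thus $\sigma/2\le Y^{1/J}\le2\sigma$. By \eqref{eq:sigma},
$$ \lambda_2\le\hat\lambda\le(8B)^{1/k}\lambda_2\le e^{\epsilon/2}\lambda_2\le\lambda_2+\epsilon. $$

The number of calls is $2kRJd=O(d(\ln d)^2(8B)^{9/\epsilon})$. The algorithm stores two functions on one block, the running maximum and a few counters. The numbers $10R^jf_j(x)$ are integers of absolute value at most $10(2R)^J$. Each therefore takes $O(J\ln R)=O(\epsilon^{-1}(\ln d)^2)$ bits. \qed

\end{document}
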